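# AN ERROR ESTIMATE FOR THE SOLUTION SET OF A DISCRETIZED OBSTACLE PROBLEM WITH INTERVAL COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work we consider an obstacle problem on the unit cube of $\mathbb R^d$, $d\ge2$, whose scalar diffusion coefficient and load are arbitrary measurable functions between given end-points. The end-points of the coefficient are positive and Lipschitz, those of the load are bounded, and the obstacle is Lipschitz. The problem is discretized by forward differences on a dyadic mesh of size $h$, with independent intervals at the nodes. We prove that the Hausdorff distance, in the maximum norm, between the set of all discrete solutions and the set of all exact solutions is at most $C\exp(-c\sqrt{\log(1/h)})$. The intervals need not be narrow and are not enlarged. For each load, the approximating coefficient can be chosen to take only end-point values and to keep the volume fractions up to one cell. This yields the same rate for the optimal value of a two-phase design problem with one load, a volume constraint and an objective that is Lipschitz in the maximum norm of the state.

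## 1. Introduction.

Obstacle problems describe contact, seepage and many other free boundary phenomena, and their coefficients are often known only within tolerances. A basic example on $\Omega=(0,1)^d$ is

$$\min_{v\in H_0^1(\Omega)}\int_\Omega\Big(\frac12a|\nabla v|^2-fv\Big)\quad\text{subject to } v\le q, \tag{1}$$

where all that is known about the measurable functions $a$ and $f$ is

$$a(x)\in[a_L(x),a_R(x)],\qquad f(x)\in[f_L(x),f_R(x)]. \tag{2}$$

Wang [19] discretizes such problems by forward differences and computes Pareto optimal solutions. In his second test problem, every node carries its own intervals. Enclosure methods such as [17] also start from a discrete interval system. This raises a prior question. Does the set $\mathcal S_h$ of all discrete solutions approximate the set $\mathcal S_0$ of all solutions to (1)–(2), and at what rate?

The usual error estimates do not answer this question. For a single rough coefficient, finite elements can converge arbitrarily slowly [4]. Moreover, (2) admits coefficients that oscillate at and below the mesh scale, for which the scheme and the differential equation behave differently. The worst scenario method [14] avoids this difficulty by restricting the coefficients to a compact class.

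Without that restriction, finding a worst case is a problem of optimal design, whose relaxation is described by the theory of Murat and Tartar [1, 18]. Convergence of discretizations is studied in [8]. Error estimates are available in one dimension [7], for an energy objective with a convex relaxation [5], and for tensor identification under a source condition [9]. Numerical homogenization provides coarse models of rough media [11, 12], but it does not return a scalar coefficient in a prescribed interval. We know of no rate for $\mathcal S_h$ when $d\ge2$, even without an obstacle.

In this work we prove, for $d\ge 2$, positive Lipschitz $a_L,a_R$, Lipschitz $q$, bounded loads and dyadic meshes, that

$$\operatorname{dist}_\infty(\mathcal S_h,\mathcal S_0)\le C\exp\big(-c\sqrt{\log(1/h)}\big), \tag{3}$$

where $\operatorname{dist}_\infty$ is the Hausdorff distance in the maximum norm. This rate is faster than every power of $1/\log(1/h)$, but it is not algebraic.

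The main step replaces a rough coefficient by a piecewise constant tensor that lies exactly between local harmonic and arithmetic means. For a given load, these bounds allow the tensor to be imitated by the two end-point materials. The scales are selected by a determinant argument modelled on quantitative homogenization [2, 3], although no randomness is assumed here. The div–curl argument, the bounds by means and the laminates are classical [1, 18].

Section 2 introduces the scheme and some standard estimates. The coarsening theorem is proved in Section 3. In Section 4 we return to end-point coefficients, and in Section 5 we use a penalty equation to prove (3) and its consequence for optimal design.

## 2. Preliminaries.

Throughout, $d\ge2$, the functions $a_L,a_R,q$ are Lipschitz on $\overline\Omega$, $0<\alpha\le a_L\le a_R\le\beta$, $q\ge0$ on $\partial\Omega$, and $f_L\le f_R$ are bounded and measurable. Generic constants $C,c>0$ depend only on these data. We write $\varrho(h)$ for a generic bound of the form on the right of (3). For fixed $s>0$, both $\varrho(h)^s$ and $\varrho(h^s)$ are again of this form. Matrix inequalities are in the sense of quadratic forms, $|\cdot|$ is the spectral norm for matrices, and $\|\cdot\|_p$ is the norm of $L^p(\Omega)$.

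Let $h$ be dyadic, that is, a negative integer power of 2. A function on $h\mathbb Z^d$ is identified with the function that takes the value at the node $x$ on the cell $x+[0,h)^d$. Let $V_h$ be the space of such functions that vanish at all nodes outside $\Omega$, and put

$$(\nabla_hv)_i(x)=\frac{v(x+he_i)-v(x)}h .$$

For a continuous $g$, we let $g^h$ denote its nodal values. The continuous problem is included as the case $h=0$, with $V_0=H_0^1(\Omega)$, $\nabla_0=\nabla$ and $g^0=g$. The condition "constant on cells" is void when $h=0$.

**Definition 2.1.** Let $\Theta_h$ be the set of measurable $\theta:\Omega\to[0,1]$ that are constant on cells, and let $a_\theta^h=(1-\theta)a_L^h+\theta a_R^h$. We denote by $u_h(\theta,f)$ the unique solution to

$$\min_{v\in V_h}\int_\Omega\Big(\frac12a_\theta^h|\nabla_hv|^2-fv\Big)\quad\text{subject to } v\le q^h, \tag{4}$$

and we set $\mathcal S_h=\{u_h(\theta,f):\theta\in\Theta_h,\ f_L\le f\le f_R\}$.

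For $d=2$ this is the five-point scheme of [19], with cell means of the load.

We also need symmetric matrix coefficients $A$ that are constant on cells and satisfy $\alpha I\le A\le\beta I$. Put $\mathcal E_A(v,w)=\int_\Omega A\nabla_hv\cdot\nabla_hw$, and define $G_A^hf\in V_h$ by $\mathcal E_A(G_A^hf,v)=\int fv$ for all $v\in V_h$. A scalar coefficient $a$ has the $M$-matrix property

$$\mathcal E_a(v,v_+)\ge\mathcal E_a(v_+,v_+), \tag{5}$$

whatever the boundary values of $v$. The next three lemmas are standard, and their constants do not depend on $h\ge0$.

**Lemma 2.2** (Meyers [16]). *There is $\kappa\in(0,1/2]$ such that, for every measurable $Z\subset\Omega$,*

$$\|\nabla_hG_A^hf\|_{L^2(Z)}\le C|Z|^\kappa\|f\|_\infty. \tag{6}$$

*If $|A-A'|\le s$ outside $Z$, then*

$$\|G_A^hf-G_{A'}^hf\|_2\le C(s+|Z|^\kappa)\|f\|_\infty. \tag{7}$$

*Proof.* The orthogonal projection $\mathcal P$ of $L^2(\Omega)^d$ onto $\nabla_hV_h$ is bounded in $L^4$, uniformly in $h$. This is the Calderón–Zygmund estimate on a cube; see [6, Section 4] for $h>0$. By interpolation, there is $p>2$ for which $(1-\alpha/\beta)\|\mathcal P\|_{L^p\to L^p}\le 1-c$.

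Taking a primitive in $x_1$, write $\int fv=\int g\cdot\nabla_hv$ with $\|g\|_\infty\le\|f\|_\infty$. Then $\xi=\nabla_hG_A^hf$ satisfies $\xi=\mathcal P((I-A/\beta)\xi+g/\beta)$, and a Neumann series gives $\|\xi\|_p\le C\|f\|_\infty$. Hölder's inequality yields (6). The energy estimate bounds the left side of (7) by $C\|(A-A')\xi\|_2$, so (7) follows. ∎

**Lemma 2.3** (Stampacchia, see [15]). *Let $0\le\psi\in V_h$, $\psi_k=(\psi-k)_+$ and $\Omega_k=\{\psi>k\}$. If $\|\nabla_h\psi_k\|_2\le M|\Omega_k|^{1/2}$ for all $k\ge0$, then $\|\psi\|_\infty^{d+1}\le CM^d\|\psi\|_1$.*

*Proof.* The set where $\nabla_h\psi_k\ne0$ has measure at most $(d+1)|\Omega_k|$. By Sobolev's inequality,

$$y(k):=\|\psi_k\|_1\le C|\Omega_k|^{1/d}\|\nabla_h\psi_k\|_1\le CM|\Omega_k|^{1+1/d}.$$

Hence $-y'=|\Omega_k|\ge(y/CM)^{d/(d+1)}$, and integration gives the result. ∎

**Lemma 2.4.** *Let $a_1,a_2$ be scalar coefficients, $h_1,h_2\le h$, $\|f\|_\infty\le1$ and $w_i=G_{a_i}^{h_i}f$. Then $\|w_i\|_\infty\le C$ and*

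$$\|w_1-w_2\|_\infty\le C(h+\|w_1-w_2\|_2)^c. \tag{8}$$

*Proof.* Testing with $(\pm w_i-k)_+$ and using (5) and Lemma 2.3 gives the first bound.

Extend $w_i$ and $f$ by odd reflections, and the coefficient or the edge conductances by even reflections. On a cube of side $r$, split $w_i$ into a solution of the homogeneous equation and a part with zero boundary values. The latter is at most $Cr^2$, by the first bound after scaling. By the De Giorgi–Nash–Moser theorem ([13] for $h_i=0$, [10] for $h_i>0$), the former oscillates by at most $C(s/r)^c$ on the concentric cube of side $s\ge h_i$.

Taking $r$ comparable to $\sqrt s$, we see that $w_1-w_2$ oscillates by at most $Cs^c$ on cubes of side $s\ge h$. Thus $\|w_1-w_2\|_\infty\le Cs^c+Cs^{-d/2}\|w_1-w_2\|_2$. Choosing $s^d=\min\{1,h+\|w_1-w_2\|_2\}$ gives (8). ∎

## 3. Coarsening between harmonic and arithmetic means.

We shall coarsen a coefficient together with a lower and an upper bound for it.

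**Definition 3.1.** A *medium* is a triple $(A,a^-,a^+)$, constant on cells, with $A$ symmetric and $\alpha I\le a^-I\le A\le a^+I\le\beta I$. We put $\mu=(1/a^-,a^+)$.

The possible values of $\mu$ form a convex set. Averaging $\mu$ takes the harmonic mean of $a^-$ and the arithmetic mean of $a^+$.

Let $\Lambda$ be a sufficiently large power of 2, and set

$$\eta=\Lambda^{-6},\quad t=\eta^{\lceil2/\kappa\rceil},\quad\delta=\eta t,\quad2^{-m}=\eta\delta,\quad J=\lceil C_0\log\Lambda\rceil,\quad\omega=\frac{\alpha^2}{32\beta^2}, \tag{9}$$

where $C_0$ is fixed in Lemma 3.4. A dyadic cube of side $\eta2^{-jm}$ is said to have *level* $j$, and its *children* are its subcubes of level $j+1$. We assume that $h\le\eta2^{-2Jm}$.

Partition $\Omega$ into $N$ equal dyadic cubes, where $d<N$ and $N^{d+2}\le\Lambda$. Let $f_1,\dots,f_N$ be their indicator functions. For $z\in\mathbb R^N$ put

$$f_z=\sum_i z_if_i,\qquad\xi_z=\nabla_hG_A^hf_z,\qquad\sigma_z=A\xi_z,\qquad K_A=\Big(\int f_i\,G_A^hf_j\Big)_{i,j}.$$

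We write $\xi_i$ for the gradient corresponding to $f_i$. Note that $\|f_z\|_\infty\le|z|$.

On a cube $Q$ of level less than $2J$ and side $r$, we use the following notation.

- $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the inner product and norm of $L^2(Q,dx/|Q|)$, and $[z]^2=\|\xi_z\|^2+|z|^2$.
- $\bar g$ is the mean of $g$ over $Q$, and $Eg$ is obtained by averaging $g$ over each child.
- $L_Q$ is the part of $Q$ within distance $4tr$ of $\partial Q$.
- $g^*(x)$ is the average of $g(x+y)$ over $y\in[-\delta r,\delta r]^d$, where $g|_Q$ is extended periodically. If $h>0$, only $y\in h\mathbb Z^d$ are used.

The map $g\mapsto g^*$ is a self-adjoint contraction that preserves means. A shift within a child changes its kernel by at most $C2^{-m}/\delta=C\eta$ in total variation. Therefore, for $g$ constant on cells,

$$\sup_Q|g^*-E(g^*)|\le C\eta\sup_Q|g|,\qquad\|g^*-E(g^*)\|+\|(g-Eg)^*\|\le C\eta\|g\|, \tag{10}$$

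where the last term is estimated by taking adjoints.

**Definition 3.2.** The cube $Q$ is *tame* if $\sum_i\|\xi_i\|^2\le\Lambda$ and $\sum_i\|\xi_i1_{L_Q}\|^2\le\eta^2$.

For a subspace $W\subset\mathbb R^N$ of dimension $d$ or $d+1$, let $\zeta$ be the vector of all components of $\xi_z$ and $\sigma_z$, as $z$ runs through an orthonormal basis of $W$. The cube $Q$ is *$W$-stable* if the covariance matrices with respect to $dx/|Q|$ satisfy

$$\operatorname{Cov}_Q(E\zeta)\le\omega\big(\operatorname{Cov}_Q(\zeta)+\eta I\big).$$

The cube $Q$ is *good* if it is tame, its level lies in $[J,2J)$, and it is $W$-stable for some $W$ of dimension $d$ such that $\|\xi_z\|^2\le\Lambda^{-3}|z|^2$ for all $z\perp W$.

**Lemma 3.3.** *Let $Q$ be tame and $z\in\mathbb R^N$. There is $w_z\in V_h$, vanishing outside $Q$ together with $\nabla_hw_z$, such that*

$$\|\xi_z-\xi_z^*-\nabla_hw_z\|+\|w_z\|\le C\eta[z]. \tag{11}$$

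*Moreover,*

$$|\langle\sigma_z-\sigma_z^*,\nabla_hv\rangle|\le C\eta[z]\,\|\nabla_hv\|\qquad\text{for all } v\in V_h. \tag{12}$$

*Suppose also that $Q$ is $W$-stable and $z\in W$. If $g=M\xi_z$ or $g=M\sigma_z$ for a constant matrix with $|M|\le1$, then*

$$\|g^*-\bar g\|^2\le2\omega\|g\|^2+C\eta[z]^2. \tag{13}$$

*Under the same assumptions,*

$$\bar\xi_z\cdot\bar\sigma_z\ge\frac\alpha2\|\xi_z\|^2-C\eta|z|^2. \tag{14}$$

*Proof.* Take a cut-off $0\le\varphi\le1$ with Lipschitz constant $1/(tr)$. Let it vanish outside $Q$ and within distance $tr$ of $\partial Q$, and equal 1 in $Q$ at distance at least $2tr$ from $\partial Q$. For $v\in V_h$, put $g=\nabla_hv$ and $w=\varphi(v-v^*)$.

The periodic extension plays no role within one cell of the support of $\varphi$. There $\nabla_h(v^*)=g^*$, and the norm of $v-v^*$ is at most $C\delta r\|g\|$. The product rule gives

$$g-g^*=\nabla_hw+g'+g'',\qquad\|g'\|\le2\|g1_{L_Q}\|,\qquad\|g''\|+\|w\|\le C\eta\|g\|.$$

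Here $g'_i=(1-\varphi(\cdot+he_i))(g-g^*)_i$ vanishes outside $L_Q$, and $g''=-(v-v^*)\nabla_h\varphi$. Taking $v=G_A^hf_z$ proves (11). For general $v$, we obtain (12) from

$$\langle\sigma_z-\sigma_z^*,g\rangle=\langle\sigma_z,g-g^*\rangle=\langle f_z,w\rangle+\langle\sigma_z1_{L_Q},g'\rangle+\langle\sigma_z,g''\rangle .$$

Now let $g$ be as in (13). Each of its components has the form $b\cdot\zeta$ with $|b|\le|z|$. Stability gives $\|Eg-\bar g\|^2\le\omega(\|g\|^2+d\eta|z|^2)$. Since $g^*-\bar g=(Eg-\bar g)^*+(g-Eg)^*$, (13) follows from (10).

Finally, (12), (13) and $\sqrt{2\omega}\,\beta=\alpha/4$ give

$$\begin{aligned}\alpha\|\xi_z\|^2&\le\langle\sigma_z-\sigma_z^*,\xi_z\rangle+\langle\sigma_z^*-\bar\sigma_z,\xi_z\rangle+\bar\sigma_z\cdot\bar\xi_z\\&\le\frac\alpha4\|\xi_z\|^2+C\sqrt\eta\,[z]\,\|\xi_z\|+\bar\sigma_z\cdot\bar\xi_z .\end{aligned}$$

Young's inequality yields (14) for large $\Lambda$. ∎

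We next show that every medium has many good cubes.

**Lemma 3.4.** *If $C_0$ is large enough, then the good cubes of any medium cover $\Omega$ except for a set of measure at most $CJN^{d+1}/\Lambda$.*

*Proof.* By (6) and Markov's inequality, the cubes of one level that are not tame have total measure at most $CN/\Lambda+CNt^{2\kappa}\eta^{-2}\le CN/\Lambda$. We discard these cubes at all levels less than $2J$.

**Step 1. Stable cubes.** Let $R$ be a tame cube of level $j\in\{0,J\}$, and fix $W$. We claim that the $W$-stable cubes of levels $j,\dots,j+J-1$ cover all but a fraction $\eta$ of $R$.

Let $k\le2d(d+1)$ be the length of $\zeta$. Put $C_Q=\operatorname{Cov}_Q(\zeta)+\eta I$ and $\Phi(Q)=(\det C_Q)^{1/k}$. The mean of $C_{Q'}$ over the children $Q'$ of $Q$ is $C_Q-\operatorname{Cov}_Q(E\zeta)$. If $Q$ is not stable, this matrix has determinant at most $(1-\omega)\det C_Q$. By concavity of $\det^{1/k}$, the mean of $\Phi(Q')$ is then at most $(1-\omega)^{1/k}\Phi(Q)$.

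We iterate this inequality along chains of unstable cubes. Since $\Phi\ge\eta$ and $\Phi(R)\le C\Lambda$, the uncovered fraction is at most $C\Lambda\eta^{-1}(1-\omega)^{J/k}$. This is at most $\eta$ for large $C_0$.

**Step 2. Reduction to $d$ loads.** Fix a set $\mathcal I$ of $d+1$ indices. Consider the maximal cubes among those of level less than $J$ that are tame and $\mathbb R^{\mathcal I}$-stable. In each such $Q$ there is a unit vector $z\in\mathbb R^{\mathcal I}$ with $\bar\xi_z=0$, and (14) gives $\|\xi_z\|^2\le C\eta$. The subcubes of level $J$ on which the mean of $|\xi_z|^2$ exceeds $\Lambda^{-5}$ therefore fill at most a fraction $C/\Lambda$ of $Q$.

We do this for every $\mathcal I$ and use Step 1. After discarding a further set of measure $CN^{d+1}/\Lambda$, each remaining point lies in a tame cube $R$ of level $J$ with the following property. Every principal submatrix of order $d+1$ of

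$$\Gamma=\Big(|R|^{-1}\int_R\xi_i\cdot\xi_j\Big)_{i,j}$$

has an eigenvalue at most $\Lambda^{-5}$.

Let $\gamma$ be the $(d+1)$-st largest eigenvalue of $\Gamma$. Then $\Gamma\ge\gamma UU^\top$ for a matrix $U$ with $d+1$ orthonormal columns. By the Cauchy–Binet formula, some set $\mathcal I$ of rows satisfies $(\det U_{\mathcal I})^2\ge N^{-d-1}$. All singular values of $U_{\mathcal I}$ are at most 1, so $U_{\mathcal I}U_{\mathcal I}^\top\ge N^{-d-1}I$. Hence $\gamma\le N^{d+1}\Lambda^{-5}$.

Let $W$ be spanned by the first $d$ eigenvectors of $\Gamma$. The trace of $\Gamma$ on $W^\perp$ is at most $N^{d+2}\Lambda^{-5}\le\Lambda^{-4}$. At each finer level, the corresponding trace exceeds $\Lambda^{-3}$ on at most a fraction $1/\Lambda$ of $R$. Discarding these cubes at the levels in $[J,2J)$ and applying Step 1 to $R$ and $W$ completes the proof. ∎

The next lemma is an intermediate value theorem for matrices. Let $\mathcal B_k$ denote the set of symmetric $k\times k$ matrices $B$ with $0\le B\le I$.

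**Lemma 3.5.** *Let $X,Y\in\mathbb R^{d\times k}$ satisfy $|X|\le1$, $|Y|\le\beta$ and $Xe\cdot Ye\ge\frac\alpha4|e|^2$ for all $e\in\mathbb R^k$. Let $T_S$ be a symmetric $k\times k$ matrix depending continuously on $S\in\mathcal B_d$. Suppose that, for some $\rho\ge0$,*

$$e\cdot T_Se\le\rho|e|^2\ \text{ if } SXe=0,\qquad e\cdot T_Se\ge-\rho|e|^2\ \text{ if } SYe=Ye.$$

*Then $|T_S|\le C\rho$ for some $S\in\mathcal B_d$.*

*Proof.* The matrix $P=(X^\top Y)^{-1}$ satisfies $|P|\le C$ and $e\cdot Pe\ge c|e|^2$. Append a basis of $\ker Y^\top$ to the columns of $X$. This gives an invertible matrix $\hat X$, and the first $k$ columns of $\hat Y=\hat X^{-\top}$ are $YP$.

For $B\in\mathcal B_k$, put

$$\hat B=B\oplus0,\qquad D_0=\hat X(I-\hat B),\qquad D_1=\hat Y\hat B,\qquad D=D_0+D_1.$$

For $i=0,1$, the matrix $D^\top D_i=D_i^\top D_i+\hat B(I-\hat B)$ is symmetric and positive semi-definite. Their sum $D^\top D$ is definite, because $\ker D_0\cap\ker D_1=\{0\}$. Thus $S(B)=D_1D^{-1}$ belongs to $\mathcal B_d$ and is continuous in $B$. By construction, $Be=0$ implies $S(B)Xe=0$, and $Be=e$ implies $S(B)YPe=YPe$.

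Let $M_B=I-B+PB$. From $Be\cdot M_Be\ge c|Be|^2$ we get $|Be|\le C|M_Be|$, and then $|e|\le C|M_Be|$. Hence $|M_B^{-1}|\le C$.

Put $F(B)=M_B^\top T_{S(B)}M_B$. By Brouwer's theorem, some $B$ equals the Frobenius projection of $B-F(B)$ onto $\mathcal B_k$. This $B$ minimizes $\operatorname{tr}(F(B)B')$ over $B'\in\mathcal B_k$. Let $e$ be a unit eigenvector of $F(B)$ with eigenvalue $\gamma$.

- If $\gamma>0$, minimality forces $Be=0$, so $\gamma=e\cdot T_{S(B)}e\le\rho$.
- If $\gamma<0$, it forces $Be=e$, so $\gamma=Pe\cdot T_{S(B)}Pe\ge-C\rho$.

Therefore $|F(B)|\le C\rho$, and the bound on $M_B^{-1}$ proves the lemma. ∎

**Lemma 3.6.** *Let $Q$ be good, and define $b^\pm$ on $Q$ by $(1/b^-,b^+)=E(\mu^*)$. For $S\in\mathcal B_d$, let $A_S=b^-(I-S)+b^+S$ on $Q$ and $A_S=A$ elsewhere. Then $|K_A-K_{A_S}|\le C|Q|/\Lambda$ for some $S$.*

*Proof.* Put $T_S=(K_A-K_{A_S})/|Q|$ and $\xi_z^S=\nabla_hG_{A_S}^hf_z$. The equations for $A$ and $A_S$ give

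$$z'\cdot T_Sz=\langle(A_S-A)\xi_z^S,\xi_{z'}\rangle,\qquad\|\xi_z^S-\xi_z\|_2\le C|Q|^{1/2}\|\xi_z\|.$$

Consequently,

$$|z'\cdot T_Sz|\le C\|\xi_z\|\,\|\xi_{z'}\|. \tag{15}$$

Let $W$ be the subspace for which $Q$ is good, and let $z\in W$. We verify the two sign conditions of Lemma 3.5.

**Case 1.** $S\bar\xi_z=0$. We have

$$z\cdot K_{A_S}z=\max_{v\in V_h}\Big(2\int f_zv-\mathcal E_{A_S}(v,v)\Big).$$

Choosing $v=G_A^hf_z-w_z$ and using (11), we obtain

$$z\cdot T_Sz\le\langle A_S\xi_z^*,\xi_z^*\rangle-\langle a^-\xi_z,\xi_z\rangle+C\eta[z]^2.$$

Put $g_0=(I-S)^{1/2}\xi_z$ and $g_1=S^{1/2}\xi_z$, so that $|\xi_z|^2=|g_0|^2+|g_1|^2$. The function $(g,s)\mapsto|g|^2/s$ is convex, and hence $|g_0^*|^2/(1/a^-)^*\le(a^-|g_0|^2)^*$. With (10), this gives

$$\langle b^-g_0^*,g_0^*\rangle\le\langle a^-g_0,g_0\rangle+C\eta[z]^2.$$

Since $\bar g_1=0$ and $2\omega\beta\le\alpha$, (13) gives

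$$\langle b^+g_1^*,g_1^*\rangle\le\langle a^-g_1,g_1\rangle+C\eta[z]^2.$$

Adding these inequalities shows that $z\cdot T_Sz\le C\eta[z]^2$.

**Case 2.** $S\bar\sigma_z=\bar\sigma_z$. By duality, $z\cdot K_{A_S}z$ is the minimum of $\int A_S^{-1}\tau\cdot\tau$ over the fields $\tau$ satisfying $\int\tau\cdot\nabla_hv=\int f_zv$ for all $v\in V_h$.

Let $\mathcal P_Q$ be the orthogonal projection onto the closure of $\{\nabla_hv|_Q:v\in V_h\}$. Take $\tau=\sigma_z^*+\mathcal P_Q(\sigma_z-\sigma_z^*)$ on $Q$, and $\tau=\sigma_z$ elsewhere. This field is admissible, and $\|\tau-\sigma_z^*\|\le C\eta[z]$ by (12). Thus

$$z\cdot T_Sz\ge\langle\sigma_z/a^+,\sigma_z\rangle-\langle A_S^{-1}\sigma_z^*,\sigma_z^*\rangle-C\eta[z]^2.$$

By convexity, $A_S^{-1}\le(I-S)/b^-+S/b^+$. Now put $g_0=(I-S)^{1/2}\sigma_z$ and $g_1=S^{1/2}\sigma_z$, so that $\bar g_0=0$. Jensen's inequality and (10) for $g_1$, and (13) for $g_0$, give

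$$\langle g_1^*/b^+,g_1^*\rangle+\langle g_0^*/b^-,g_0^*\rangle\le\langle g_1/a^+,g_1\rangle+\langle g_0/a^+,g_0\rangle+C\eta[z]^2.$$

Hence $z\cdot T_Sz\ge-C\eta[z]^2$.

To combine the two cases, diagonalize the form $\|\xi_z\|^2$ on $W$. Let $W_1$ be spanned by the eigenvectors with eigenvalue at least $\Lambda^{-3}$. On $W_1$ we have $\eta[z]^2\le2\Lambda^{-3}\|\xi_z\|^2$. By (14) and the two cases, Lemma 3.5 applies on $W_1$ with the norm $\|\xi_z\|$, the maps $Xz=\bar\xi_z$ and $Yz=\bar\sigma_z$, and $\rho=C\Lambda^{-3}$. It gives an $S$ such that

$$|z\cdot T_Sz|\le C\Lambda^{-3}\|\xi_z\|^2\le C\Lambda^{-2}|z|^2\qquad\text{for } z\in W_1.$$

If $W_1=\{0\}$, we take any $S$.

Finally, $\|\xi_z\|^2\le2\Lambda^{-3}|z|^2$ for all $z\perp W_1$, while $\|\xi_{z'}\|^2\le\Lambda|z'|^2$ for every $z'$. By (15), the remaining blocks of $T_S$ have norm at most $C/\Lambda$. ∎

These local replacements give the coarsening theorem.

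**Theorem 3.7.** *For every sufficiently small dyadic $H$ there is a dyadic $\eta$, with $H\le\eta\le\varrho(H)$, such that the following holds for all mesh sizes $0\le h\le H$. For every medium $(A,a^-,a^+)$ there is a medium $(A_H,a_H^-,a_H^+)$, constant on dyadic cubes of side $H$, for which*

$$\|G_A^hf-G_{A_H}^hf\|_2\le\varrho(H)\|f\|_2\qquad\text{for all } f\in L^2(\Omega).$$

*On each dyadic cube $R$ of side $\eta$, the function $\mu_H$ has the same mean as $\mu$ and takes values in the closed convex hull of $\mu(R)$.*

*Proof.* Let $\Lambda$ be the largest power of 2 for which the parameters (9) satisfy $\eta2^{-2Jm}\ge H$. Since $J,m\le C\log\Lambda$, we have $\Lambda^{-1}\le\varrho(H)$. Let $N$ be the largest power of $2^d$ with $N^{d+2}\le\Lambda^{\kappa/2}$.

Call a cube *finished* if the medium is constant on each of its children. As long as the current medium has a good cube that is not finished, replace the medium on one such cube by $(A_S,b^-,b^+)$ from Lemma 3.6. The cube then becomes finished.

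A finished cube $Q$ stays finished. Its subcubes of higher level are finished and are therefore not chosen, while a replacement in a larger cube containing $Q$ makes the medium constant on $Q$. Hence each cube is used at most once, and the cubes used have total volume at most $J$. The process stops, having changed $K_A$ by at most $CJ/\Lambda$.

Now apply Lemma 3.4 to the final medium. All its good cubes are finished. It is therefore constant on the cubes of level $2J$, except for cubes of total measure at most $CJN^{d+1}/\Lambda$. On each exceptional cube, replace $\mu$ by its mean and $A$ by the resulting $a^+I$. This defines the new medium.

Every change averages $\mu$ inside a cube of level 0 and preserves its integral, which proves the assertions about $\mu_H$. By (7),

$$|K_A-K_{A_H}|\le CJ/\Lambda+C(JN^{d+1}/\Lambda)^\kappa .$$

Let $\Pi$ be the orthogonal projection onto the span of $f_1,\dots,f_N$. Poincaré's inequality and self-adjointness give $\|G-\Pi G\Pi\|_{L^2\to L^2}\le CN^{-1/d}$ for both solution operators. Since $\|f_z\|_2^2=|z|^2/N$, we conclude that

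$$\|G_A^h-G_{A_H}^h\|_{L^2\to L^2}\le CN^{-1/d}+N|K_A-K_{A_H}|\le CN^{-1/d}+CJ\Lambda^{-\kappa/2}\le C\Lambda^{-c}. \qquad∎$$

We comment that the same $A_H$ serves for all loads. The construction in the next section depends on the load.

## 4. End-point coefficients for the linear problem.

We first show that the scheme is accurate once the coefficient is well resolved.

**Lemma 4.1.** *Let $A$ be constant on dyadic cubes of side $r$, let $\|f\|_\infty\le1$, and put $U=G_A^0f$. Let $\xi$ be obtained by averaging $\nabla U$ over dyadic cubes of side $r^3$. Then $\|\nabla U-\xi\|_2\le Cr^\kappa$, and $\|G_A^hf-U\|_2\le Cr^\kappa$ for $h\le r^4$.*

*Proof.* The points within distance $r^2$ of the faces of the cubes of side $r$ form a set of measure at most $Cr$. By (6), this set contributes at most $Cr^\kappa$ to $\|\nabla U-\xi\|_2$. On its complement, the interior estimate for constant coefficients gives $\|D^2U\|_{L^2}\le Cr^{-2}$. Poincaré's inequality proves the first assertion.

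Let $0<h\le r^4$. Extend $U$ by odd reflections and $\sigma=A\nabla U$ by zero. A shift by at most $Ch$ changes a function that is constant on cubes of side $r^3$ by a relative $L^2$ error of at most $C(h/r^3)^{1/2}$. Hence such a shift changes $\nabla U$ and $\sigma$ by at most $Cr^\kappa$ in $L^2$.

Define $v\in V_h$ by letting $v(x)$ be the mean of $U$ over $x+(-h/2,h/2)^d$. These means vanish at the boundary nodes. Each component of $\nabla_hv$ is an average of the same component of $\nabla U$ over distances at most $Ch$, with density at most $h^{-d}$. Therefore

$$\|v-U\|_2+\|\nabla_hv-\nabla U\|_2\le Cr^\kappa.$$

For $\varphi\in V_h$ with multilinear interpolant $\tilde\varphi$, we have

$$\int f\tilde\varphi=\int\sigma\cdot\nabla\tilde\varphi=\int\tilde\sigma\cdot\nabla_h\varphi,$$

where $\tilde\sigma$ consists of averages of $\sigma$ of the same kind. Thus $\|\tilde\sigma-\sigma\|_2\le Cr^\kappa$. Also $\|\tilde\varphi-\varphi\|_2\le Ch\|\nabla_h\varphi\|_2$. It follows that

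$$\Big|\mathcal E_A(v,\varphi)-\int f\varphi\Big|\le Cr^\kappa\|\nabla_h\varphi\|_2.$$

Taking $\varphi=v-G_A^hf$ completes the proof. ∎

For one load, a tensor between the harmonic and arithmetic means can be imitated by a laminate [1, 18]. We need a quantitative form of this fact.

**Lemma 4.2.** *Let $A$, $\theta\in[0,1]$ and $p_0,p_1\in[\alpha,\beta]$ be constant on dyadic cubes of side $H$. Suppose that $a^-I\le A\le a^+I$, where*

$$\frac1{a^-}=\frac{1-\theta}{p_0}+\frac\theta{p_1},\qquad a^+=(1-\theta)p_0+\theta p_1. \tag{16}$$

*For every $f$ with $\|f\|_\infty\le1$ there is $\chi:\Omega\to\{0,1\}$, constant on dyadic cubes of side $H^9$, such that $p_\chi=(1-\chi)p_0+\chi p_1$ satisfies*

$$\|G_{p_\chi}^0f-G_A^0f\|_2\le CH^\kappa,\qquad\Big|\int\chi-\int\theta\Big|\le CH.$$

*Proof.* We use the following construction twice. Let $Q$ be a dyadic cube of side $\ell$, $n$ a unit vector, $e\perp n$, $s\in\mathbb R$ and $\vartheta\in[0,1]$. Let $\pi$ be the indicator function of periodic layers with normal $n$, period $H^2\ell$ and volume fraction $\vartheta$. Then $(\pi-\vartheta)n=\nabla\Psi$ with $|\Psi|\le H^2\ell$.

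Take a cut-off $\varphi$ with compact support in $Q$ that equals 1 outside a fraction $CH$ of $Q$ and satisfies $|\nabla\varphi|\le C/(H\ell)$. Put

$$v=s\varphi\Psi,\qquad\tau=(en^\top-ne^\top)\nabla(\varphi\Psi).$$

Then $\operatorname{div}\tau=0$, and in the normalized norm of $Q$,

$$\|v\|+\|\nabla v-(\pi-\vartheta)sn\|+\|\tau-(\pi-\vartheta)e\|\le CH^{1/2}(|s|+|e|),\qquad|\bar\pi-\vartheta|\le CH. \tag{17}$$

By changing $\pi$ on a fraction $CH$ of $Q$, we make it an indicator function that is constant on dyadic cubes of side $H^3\ell$. The estimates (17) remain valid.

Let $U$ and $\xi$ be as in Lemma 4.1, with $r=H$. On each cube of side $H^3$, the vector $A\xi$ lies in the ball

$$\{\sigma:(\sigma-a^-\xi)\cdot(\sigma-a^+\xi)\le0\}.$$

Write $A\xi=\vartheta\sigma'+(1-\vartheta)\sigma''$ with $\sigma',\sigma''$ on its boundary. Apply the construction with $s=0$, $e=\sigma'-\sigma''$ and any unit $n\perp e$. The field $\sigma_1=A\xi+(\pi-\vartheta)e$ takes only the values $\sigma'$ and $\sigma''$, and it is constant on cubes of side $H^6$.

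On each of these cubes there is a unit vector $n$ such that

$$\sigma_1=a^-(\xi\cdot n)n+a^+\xi^\perp,\qquad\xi^\perp=\xi-(\xi\cdot n)n.$$

Indeed, we take $n$ parallel to $a^+\xi-\sigma_1$, or $n\perp\xi$ if that vector vanishes. Apply the construction again with this $n$ and

$$\vartheta=\theta,\qquad s=a^-(p_1^{-1}-p_0^{-1})\,\xi\cdot n,\qquad e=(p_1-p_0)\xi^\perp .$$

Call the resulting indicator function $\chi$. By (16),

$$p_\chi\big(\xi+(\chi-\theta)sn\big)=\sigma_1+(\chi-\theta)e .$$

Let $V$ be the sum of $U$ and all the functions $v$. Let $\Sigma$ be the sum of $A\nabla U$ and all the fields $\tau$ from both stages, so that $-\operatorname{div}\Sigma=f$. In both stages $|s|+|e|\le C|\xi|$. Hence (17) and Lemma 4.1 give

$$\|V-U\|_2+\|p_\chi\nabla V-\Sigma\|_2\le CH^\kappa .$$

The energy estimate for $V-G^0_{p_\chi}f$ proves the first assertion. The second follows from (17). ∎

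**Theorem 4.3.** *Let $h$ be dyadic, $h_1,h_2\in\{0,h\}$, $\theta\in\Theta_{h_1}$ and $g\in L^\infty(\Omega)$. There is a $\{0,1\}$-valued $\chi\in\Theta_h$ such that*

$$0\le\int\theta-\int\chi<h^d \tag{18}$$

*and, with $a_1=a_\theta^{h_1}$ and $a_2=a_\chi^{h_2}$,*

$$\|G_{a_1}^{h_1}g-G_{a_2}^{h_2}g\|_\infty\le\varrho(h)\|g\|_\infty .$$

*Proof.* We may assume that $\|g\|_\infty=1$ and, by Lemma 2.4, that $h$ is small. Let $H$ be the smallest dyadic number with $H^{36}\ge h$, and take $\eta$ from Theorem 3.7. Freeze the end-points by setting $p_0=a_L^\eta$ and $p_1=a_R^\eta$. Define $a^\pm$ by (16), and put $A=a^+I$. Then $|A-a_1I|\le C\eta$.

Apply Theorem 3.7 to this medium on the mesh $h_1$. On each cube of side $\eta$, the values of $\mu$ lie on the segment joining $(1/p_0,p_0)$ and $(1/p_1,p_1)$. Therefore $a_H^\pm$ again have the form (16), with a function $\theta_H$ that has the same mean as $\theta$ on that cube. Where $p_0=p_1$, we define $\theta_H$ to be this mean.

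Let $\chi$ be given by Lemma 4.2 for $A_H$, $\theta_H$ and $g$. Consider the functions

$$G_{a_1}^{h_1}g,\quad G_A^{h_1}g,\quad G_{A_H}^{h_1}g,\quad G_{A_H}^0g,\quad G_{p_\chi}^0g,\quad G_{p_\chi}^{h_2}g .$$

Consecutive ones differ by at most $\varrho(h)$ in $L^2$. This follows, in order, from (7), Theorem 3.7, Lemma 4.1 with $r=H$, Lemma 4.2, and Lemma 4.1 with $r=H^9$.

We now switch the value of $\chi$ on cells of total measure at most $CH$ so that (18) holds. We also replace $p_0,p_1$ by $a_L^{h_2},a_R^{h_2}$. By (7), these changes add an error of at most $C(\eta+H^\kappa)$. Finally, (8) converts the $L^2$ estimate into the stated one. ∎

## 5. The penalty equation and the error estimate.

The multiplier of (4) need not be bounded, so Theorem 4.3 does not apply to it directly. For $a=a_\theta^h$ and $0<\epsilon\le1$, we therefore consider the penalty equation

$$w=G_a^h(f-\lambda),\qquad\lambda=\epsilon^{-2}(w-q^h)_+ . \tag{19}$$

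It is the optimality condition of a strictly convex coercive functional, and so it has a unique solution.

**Lemma 5.1.** *Let $h\ge0$, $\theta\in\Theta_h$, $a=a_\theta^h$ and $f_L\le f\le f_R$.*

*(a) The solution to (19) satisfies $w\le q^h+C\epsilon^{1/(d+1)}$.*

*(b) Let $w=G_a^h(f-\lambda)$ for any bounded $\lambda\ge0$, and let $\nu\ge0$. If $w\le q^h+\nu$ in $\Omega$ and $w\ge q^h-\nu$ a.e. on $\{\lambda>0\}$, then $\|w-u_h(\theta,f)\|_\infty\le\nu$.*

*Proof.* (a) Since $q\ge0$ on $\partial\Omega$, the function $\psi=(w-q^h)_+$ belongs to $V_h$. We test (19) with $\psi_k$, in the notation of Lemma 2.3. By (5), the Lipschitz continuity of $q$ and Poincaré's inequality,

$$\alpha\|\nabla_h\psi_k\|_2^2+\epsilon^{-2}\|\psi_k\|_2^2\le\int f\psi_k-\mathcal E_a(q^h,\psi_k)\le C|\Omega_k|^{1/2}\|\nabla_h\psi_k\|_2 .$$

Thus $\|\nabla_h\psi_k\|_2\le C|\Omega_k|^{1/2}$ and $\|\psi\|_1\le C\epsilon$. Lemma 2.3 gives the claim.

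(b) Write $u=u_h(\theta,f)$. For $\psi=(w-u-\nu)_+$, the function $u+\psi$ is feasible in (4). Hence $\mathcal E_a(u,\psi)\ge\int f\psi\ge\mathcal E_a(w,\psi)$, and (5) gives $\psi=0$.

For $\psi=(u-w-\nu)_+$, the function $u-\psi$ is feasible and $\lambda\psi=0$. Hence $\mathcal E_a(u,\psi)\le\int f\psi=\mathcal E_a(w,\psi)$, and again $\psi=0$. ∎

Taking $\epsilon=1$ and using Lemma 2.4 shows that all the sets $\mathcal S_h$ lie in one bounded subset of $L^\infty(\Omega)$. Letting $\epsilon\to0$ shows that the elements of $\mathcal S_0$ are continuous. We can now prove the main result.

**Theorem 5.2.** *Let the assumptions at the beginning of Section 2 hold, let $h$ be dyadic, and let $h_1,h_2\in\{0,h\}$. For every $\theta\in\Theta_{h_1}$ and every $f$ with $f_L\le f\le f_R$, there is a $\{0,1\}$-valued $\chi\in\Theta_h$ that satisfies (18) and*

$$\|u_{h_1}(\theta,f)-u_{h_2}(\chi,f)\|_\infty\le C\exp\big(-c\sqrt{\log(1/h)}\big).$$

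*The constants do not depend on $h$, $\theta$ or $f$. In particular, (3) holds, and it remains true if $\mathcal S_h$ is formed with end-point diffusion coefficients only.*

*Proof.* Let $\rho$ be the bound $\varrho(h)$ of Theorem 4.3. We may assume that $\rho\le1$. Solve (19) on the mesh $h_1$ with $\epsilon=\rho^{1/3}$. By Lemma 5.1(a), $\|f-\lambda\|_\infty\le C\epsilon^{-2}$.

Apply Theorem 4.3 with $g=f-\lambda$. It gives $\chi$ such that $w'=G_{a_2}^{h_2}(f-\lambda)$, with $a_2=a_\chi^{h_2}$, satisfies

$$\|w-w'\|_\infty\le C\epsilon^{-2}\rho=C\epsilon.$$

We have $w\le q^{h_1}+C\epsilon^{1/(d+1)}$ in $\Omega$, and $w>q^{h_1}$ where $\lambda>0$. Also $|q^{h_1}-q^{h_2}|\le Ch$. Thus Lemma 5.1(b) applies both to $w$ on the mesh $h_1$ and to $w'$ on the mesh $h_2$, with $\nu=C(\epsilon^{1/(d+1)}+h)$. The triangle inequality proves the estimate.

The choices $(h_1,h_2)=(0,h)$ and $(h,0)$ give the two inclusions required for (3). ∎

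**Corollary 5.3.** *Under the same assumptions, the following statements hold.*

*(a) The end-points of the interval $[\inf_{u\in\mathcal S_h}u(x),\ \sup_{u\in\mathcal S_h}u(x)]$ differ from those for $\mathcal S_0$ by at most $\varrho(h)$, uniformly in $x\in\Omega$. The same is true of its mid-point and width.*

*(b) Let $\mathcal F$ be Lipschitz on bounded subsets of $L^\infty(\Omega)$. Fix a load $f$ with $f_L\le f\le f_R$ and a number $v_0\in[0,1]$, and put*

$$F_h=\inf\Big\{\mathcal F(u_h(\chi,f)):\ \chi\in\Theta_h,\ \chi\in\{0,1\},\ \int\chi\le v_0\Big\}.$$

*Then $|F_h-F_0|\le C_{\mathcal F}\,\varrho(h)$.*

*Proof.* Part (a) follows from (3). For (b), Theorem 5.2 maps each feasible design of either problem to a design of the other, which is feasible by (18). The two states differ by at most $\varrho(h)$. ∎

We comment that a large constant $q$ is never active, by Lemma 2.4. Both results therefore cover the linear equation $-\operatorname{div}(a\nabla u)=f$. Part (b) concerns optimal values. A discrete optimal design need not itself be nearly optimal for the continuous problem, but Theorem 5.2 shows that another design on the same mesh is.

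## 6. Conclusions.

In this work we have shown that the forward difference discretization of (1)–(2) approximates the whole solution set in the maximum norm, under the assumptions of Section 2. The unknown coefficient needs no regularity, and the intervals need not be small. The same estimate holds for the optimal values of two-phase design problems with one load and a volume constraint, in every dimension $d\ge2$.

We have not obtained an algebraic rate, and we do not know whether (3) is sharp. Its square root arises because Section 3 uses $O(\log\Lambda)$ levels, each containing $O(\log\Lambda)$ dyadic scales. The result bounds the discretization error only, and it does not give an efficient algorithm for computing $\mathcal S_h$.
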